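# A short proof of the sparse-data minimax theorem for discrete distributions under KL loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a distribution on $m$ points is estimated under KL loss from $N$ i.i.d. samples, and $c=N/m\to0$. Paninski stated that the least-favorable symmetric Dirichlet prior has parameter asymptotic to $-c\log c$, that its Bayes estimator asymptotically minimizes his variational upper bound, and that the worst-case and average errors are asymptotic to $-\log c$. We give a short, self-contained proof of all three assertions. The upper bound comes from Jensen's inequality. The lower bound comes from writing the Bayes error as a sum of bounded terms, one per bin, of which the data can change at most $N$. A few more lines show that the minimax error is $\log(1/c)-\log\log(1/c)-1+o(1)$, and that the same estimator attains it.

## Introduction

When there are far fewer samples than bins, the Kullback-Leibler (KL) error of an estimated distribution depends mostly on how the empty bins are treated. Paninski (*1*) bounded the minimax error from above by a variational expression and from below by Dirichlet averages. His principal asymptotic result, Proposition 4 of (*1*), says that as $c=N/m\to0$ both bounds are optimized by adding $-c\log c$ to every count, and both grow like $-\log c$.

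The proof is omitted in (*1*), and we know of no published proof of the full statement. The closest results are the following. Braess, Forster, Sauer and Simon (*2*) showed that the add-one estimator has worst-case error $\log\frac{N+m}{N+1}$, which is of the right first order; their lower bound uses the uniform prior, whose Bayes error stays bounded as $c\to0$. Mourtada (*3*) gives minimax lower bounds for sparse distributions, and Shang (*4*) determines the error of every add-constant estimator at every distribution. Both work up to constant factors, whereas our location of the least-favorable parameter uses the Bayes error to within an additive $o(1)$.

The asymptotic arguments sketched in (*1*) go through the delta method, Poisson approximation and a limit of the beta-binomial law. We need none of these. We prove one elementary finite-sample estimate for each bound, and the theorem then reduces to the fact that

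$$D(y)=y-1-\log y$$

is nonnegative and vanishes only at $y=1$.

Throughout, $N\ge1$, $m\ge2$, $n_i$ is the count in bin $i$, and $H(t)=-t\log t$. The loss and the minimax error are

$$L(p,\hat p)=\sum_i p_i\log\frac{p_i}{\hat p_i},\qquad R^*=\inf_{\hat p}\sup_p E_pL(p,\hat p),$$

where the infimum is over all estimators. For $\alpha>0$ we put $K=N+m\alpha$; the add-$\alpha$ estimator is $\hat p_i=(n_i+\alpha)/K$.

## Upper bounds

Positive weights $g=(g_0,\dots,g_N)$ define an estimator $\hat p_i=g_{n_i}/S$, where $S=\sum_k g_{n_k}$. With $J\sim\mathrm{Binomial}(N,t)$, the sparse-data bound of (*1*) is

$$V(g)=m\max_{0\le t\le1/m}f(t)+\max_{1/m\le t\le1}\frac{f(t)}t,\qquad f(t)=E\Big[t\log\frac t{g_J}-t+g_J\Big].$$

(A zero weight makes $V$ infinite, so nothing is lost by excluding it.)

For completeness we verify, as in (*1*), that this is an upper bound. Call the two maxima $a$ and $b$. They are nonnegative because $f(t)=t\,ED(g_J/t)\ge0$ for $t>0$, so $f(t)\le a+bt$ on all of $[0,1]$. Using $\log S\le S-1$, we get for every $p$

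$$E_pL(p,\hat p)\le\sum_i f(p_i)\le ma+b=V(g). \tag{1}$$

### The add-constant estimator

Let $g^\alpha_j=(j+\alpha)/K$. We show that, for $c\le\alpha<1/2$,

$$V(g^\alpha)\le W:=\log\Big(\frac1c+\frac1\alpha\Big)-\log\log\frac1{2\alpha}. \tag{2}$$

For these weights,

$$f(t)=t\,r(t)+\frac\alpha K(1-mt),\qquad r(t)=E\log\frac{Kt}{J+\alpha}. \tag{3}$$

If $t\le1/m$, then $r(t)\le\log\frac K{m\alpha}=\log(1+c/\alpha)\le1$, so $mf(t)\le mt+(1-mt)=1$. Thus the first term of $V$ is at most $1$. If $t\ge1/m$, then $f(t)/t\le r(t)$. It therefore suffices to prove that $r(t)\le W-1$ for $t>0$.

Let $w=P(J\ge1)$. Discarding one of the $N$ trials cannot increase $J$, so

$$E\frac{Nt}{J+1}\le\sum_{j=0}^{N-1}\frac{Nt}{j+1}\binom{N-1}jt^j(1-t)^{N-1-j}=\sum_{j=0}^{N-1}P(J=j+1)=w.$$

By Jensen's inequality, $E\log\frac{Nt}{J+1}\le\log w$. The ratio $\frac{J+1}{J+\alpha}$ equals $1/\alpha$ when $J=0$ and is at most $2$ otherwise. Since $K/(N\alpha)=1/c+1/\alpha$,

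$$r(t)\le\log\frac KN+\log w+(1-w)\log\frac1\alpha+w\log2=W-1-D\Big(w\log\frac1{2\alpha}\Big)\le W-1. \tag{4}$$

This proves Eq. (2). Averaging $1/(J+1)$ is the standard device for analyzing the add-one estimator; see (*2, 3*) and their references. A separate logarithmic charge for the event $J=0$ also appears in (*4*).

## Lower bounds

For any prior with posterior mean $q$, and any estimator $\hat p$,

$$E[L(p,\hat p)\mid\text{data}]=E[L(p,q)\mid\text{data}]+L(q,\hat p).$$

So $q$ is the Bayes estimator, and its average error is at most $R^*$.

Let $B(\alpha)$ be this average error for the Dirichlet$(\alpha,\dots,\alpha)$ prior. As in (*1*), a *least-favorable* parameter is a maximizer of $B$ over $\alpha>0$. Given the data, $p_i$ is $\mathrm{Beta}(x,K-x)$ with $x=n_i+\alpha$, so $q$ is the add-$\alpha$ estimator. Write $\psi=\Gamma'/\Gamma$. Differentiating the Beta moment $\frac{\Gamma(x+s)\Gamma(K)}{\Gamma(x)\Gamma(K+s)}$ at $s=1$ gives the classical formula (see, e.g., (*5*))

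$$E[p_i\log p_i\mid\text{data}]=\frac xK\big(\psi(x+1)-\psi(K+1)\big).$$

Subtract $\frac xK\log\frac xK$, sum over $i$, and average over the data:

$$B(\alpha)=\frac1K\,E\Big[\sum_{i=1}^m\phi(n_i+\alpha)-\phi(K)\Big],\qquad\phi(x)=x\big(\psi(x+1)-\log x\big). \tag{5}$$

This is exactly the lower bound of (*1*), where the expectation is written out as a beta-binomial sum.

### Removing the data

We do not need the law of the counts, because **$\phi$ is bounded**. Indeed, $\psi$ is increasing and $\int_x^{x+1}\psi=\log x$, so $\log x\le\psi(x+1)\le\log(x+1)$, and hence $0\le\phi\le1$.

At most $N$ counts are nonzero. The bracket in Eq. (5) is therefore within $N+1\le2N$ of $m\phi(\alpha)$, whatever the sample. It is also at most $m$. Setting $u=N/K=c/(c+\alpha)$, we conclude that for all $N$, $m$ and $\alpha$,

$$B(\alpha)\le\frac1\alpha,\qquad B(\alpha)=(1-u)\big(\psi(1+\alpha)-\log\alpha\big)+\theta u\quad\text{with }|\theta|\le2. \tag{6}$$

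This makes quantitative the observation in Fig. 1b of (*1*) that the empty bins account for the lower bound when $c$ is small.

## Asymptotic analysis

Limits are taken along any sequence of pairs $(N,m)$ with $c\to0$; $N$ may be bounded or not. We write $\gamma=-\psi(1)$ for Euler's constant, and

$$\ell=-\log c,\qquad\alpha_0=H(c)=c\ell,\qquad\Lambda=\ell-\log\ell-1.$$

**Proposition 1.** *Let $c\to0$.*

*(a) A least-favorable Dirichlet parameter exists for all small $c$, and every such parameter is $H(c)(1+o(1))$. Both $B(\alpha_0)$ and $\max_\alpha B(\alpha)$ equal $\Lambda-\gamma+o(1)$.*

*(b) The minimax error $R^*$, the worst-case error of the add-$H(c)$ estimator, its upper bound $V(g^{\alpha_0})$, and the best upper bound $\inf_gV(g)$ all equal $\Lambda+O(1)$.*

*In particular, all six quantities are $-\log(c)(1+o(1))$. Thus the add-$H(c)$ estimator asymptotically minimizes the upper bound, and the ratio of the upper and lower bounds tends to one.*

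This contains Proposition 4 of (*1*), with sharper error terms.

*Proof.* (a) Substituting $\alpha=c(1-u)/u$ into the logarithm in Eq. (6) gives

$$B(\alpha)=\Lambda-D(u\ell)+\varepsilon,\qquad\varepsilon=H(u)+H(1-u)+(1-u)\psi(1+\alpha)+\theta u. \tag{7}$$

The term $\varepsilon$ is uniformly bounded for $\alpha\le1$, and tends to $-\gamma$ when $\alpha\to0$ and $u\to0$. At $\alpha=\alpha_0$ we have $u=1/(1+\ell)$, so $B(\alpha_0)=\Lambda-\gamma+o(1)$.

Now choose, for each $(N,m)$, any $\alpha$ with $B(\alpha)\ge B(\alpha_0)$. By Eq. (7),

$$0\le D(u\ell)\le\varepsilon+\gamma+o(1). \tag{8}$$

By Eq. (6), $\alpha\le1/B(\alpha_0)\to0$, so $\varepsilon$ is bounded. Then Eq. (8) shows that $u\ell$ is bounded, so $u\to0$ and $\varepsilon\to-\gamma$. Using Eq. (8) again, $D(u\ell)\to0$, which forces $u\ell\to1$. Hence

$$\frac\alpha{\alpha_0}=\frac{1-u}{u\ell}\to1,\qquad B(\alpha)=\Lambda-\gamma+o(1).$$

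Since the choice of $\alpha$ was arbitrary, the set $\{\alpha:B(\alpha)\ge B(\alpha_0)\}$ lies in $[\alpha_0/2,2\alpha_0]$ for small $c$. The continuous function $B$ therefore attains its maximum, and the last display applies to every maximizer.

(b) For small $c$ we have $c\le\alpha_0<1/2$, and Eq. (2) gives

$$V(g^{\alpha_0})\le W=\ell+\log(1+1/\ell)-\log\big(\ell-\log(2\ell)\big)=\Lambda+1+o(1).$$

By Eq. (1), each of the four quantities lies between $R^*$ and $V(g^{\alpha_0})$. Finally, $R^*\ge B(\alpha_0)=\Lambda-\gamma+o(1)$. $\square$

The computation in (b) is unchanged for any $\alpha=\alpha_0(1+o(1))$, so it also covers the Bayes estimator of an exact maximizer. This completes the proof of the theorem. The next statement is a supplement that identifies the constant in (b).

**Proposition 2.** *As $c\to0$, the four quantities in Proposition 1(b) all equal $\Lambda+o(1)$.*

The lower bound uses a randomly placed support, a standard device in sparse estimation.

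*Proof.* It suffices to show that $V(g^{\alpha_0})\le\Lambda+o(1)$ and $R^*\ge\Lambda+o(1)$.

Take $\alpha=\alpha_0$ and $t\ge1/m$, and put $s=Kt/\alpha_0$. If $s\ge\ell$, Eqs. (3) and (4) give

$$\frac{f(t)}t=r(t)+\frac1s-\frac\ell{1+\ell}\le W-1+\frac1\ell-\frac\ell{1+\ell}=\Lambda-1+o(1).$$

If $s<\ell$, then $f(t)/t\le r(t)\le\log s<\log\ell$, which is below $\Lambda-1$ for small $c$. The first term of $V$ is at most $1$, so $V(g^{\alpha_0})\le\Lambda+o(1)$.

For the other direction, let $k=\lceil N\ell\rceil$, so that $N<k\le N(\ell+1)<m$ for small $c$. Let $p$ be uniform on a uniformly random set of $k$ bins. If the sample occupies $d\le N$ bins, the posterior is uniform over the supports that contain them. The posterior mean is therefore $1/k$ on each occupied bin and $\frac{k-d}{k(m-d)}\le\frac1m$ on each empty bin. Its loss is at least $(1-d/k)\log(m/k)$, so

$$R^*\ge\Big(1-\frac1\ell\Big)\big(\ell-\log(\ell+1)\big)=\Lambda+o(1).\qquad\square$$

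## Discussion

Eq. (7) explains the rule $\alpha=H(c)$. The add-$\alpha$ estimator is a mixture of the empirical distribution, with weight $u$, and the uniform distribution. Up to a bounded term, the Bayes error for $\alpha\le1$ depends on this weight only through $-D(u\ell)$. The hardest prior is thus the one for which the data receive weight about $1/\log(m/N)$.

The lower-order terms show what this choice gains. The add-one estimator has worst-case error $\ell+O(1)$ by (*2*), so it too is optimal to first order. The add-$H(c)$ estimator improves on it by $\log\ell+O(1)$, and by Proposition 2 no estimator can improve further by more than $o(1)$.

Finally, the tightness asserted in (*1*) is a statement about the ratio of the two bounds, and it cannot be strengthened to their difference. By Propositions 1 and 2, $\inf_gV(g)-\max_\alpha B(\alpha)\to\gamma$, and the whole gap is due to the symmetric Dirichlet lower bound.
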